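# Bilevel Learning with Hypergradients Accurate to the Square of the Solver Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bilevel learning, reconstructions are computed to a certified tolerance $\delta$, and the standard bound on the hypergradient error is linear in $\delta$. That bound needs a Lipschitz Hessian, which total variation and Huber-type learned regularizers lack. We ask what the best bound is once the Gaussian noise in the training data is taken into account. We first show that the expected loss is an entire function of the weights of arbitrary convex Lipschitz regularizers. We then construct a hypergradient estimator with bias $\mathcal O(\delta^2\log^3(1/\delta))$ from $\mathcal O(\log^2(1/\delta))$ black-box solves, without derivatives in the image variable. It applies when the parameter derivatives of the regularizer are differences of convex functions, as for weighted total variation, convex ridge regularizers and input-convex networks with smoothed activations. Without this structure we obtain a nearly linear bound. Both exponents are optimal for black-box solves. As a consequence, an $\epsilon$-stationary point can be found with $\tilde{\mathcal O}(\epsilon^{-3})$ solves at tolerance $\tilde\Theta(\sqrt\epsilon)$, and this tolerance cannot be relaxed by more than logarithmic factors.

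## I. Introduction

A variational denoiser recovers an image $x_i^*\in\mathbb R^n$ from $y=x_i^*+\sigma\eta$, where $\eta\sim\mathcal N(0,I_n)$, by minimizing $\frac12\|x-y\|^2+R_\theta(x)$. Bilevel learning tunes $\theta\in\mathbb R^d$ so that the result has a small loss $g_i$. Up to a constant, the noise enters the reconstruction objective as a linear term. We therefore study

$$
\min_\theta f(\theta):=\mathbb E\big[g_i(\hat x_i(\theta,\eta))\big],\qquad
\hat x_i(\theta,\eta):=\arg\min_{x\in X}\big\{h_i(x,\theta)-\sigma\langle\eta,x\rangle\big\}. \tag{1}
$$

Here $i$ is a random training index independent of $\eta$, and $X$ is a compact convex set such as the pixel range $[0,1]^n$. For denoising, $h_i(x,\theta)=\frac12\|x-x_i^*\|^2+R_\theta(x)$. The noise is redrawn during training.

Salehi, Mukherjee, Roberts and Ehrhardt [1] analyze inexact stochastic gradient descent (ISGD) for bilevel learning. They stop the solver of the $\mu$-strongly convex lower-level problem when its gradient norm is at most $\mu\delta$. Their Lemma 1 converts this into a hypergradient error $\mathcal O(\delta)$, so the rate $K^{-1/4}$ after $K$ steps calls for a tolerance of order $K^{-1/4}$.

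Two features of that work motivate ours.

First, the lemma assumes a Lipschitz Hessian, whereas the Huber potential and the smoothed ReLU in the experiments of [1] have discontinuous second derivatives. Take $h=\frac12x^2+\mathrm{Huber}(x)+\theta x$. Implicit differentiation gives $\partial_\theta\hat x=-\frac12$ on one side of a breakpoint and $-1$ on the other, so no linear bound holds uniformly over samples.

Second, the stopping test certifies more than the lemma uses. It places the iterate within $\delta$ of the minimizer, but it also places the objective value within $\mu\delta^2/2$ of the minimum.

*Can the hypergradient inherit the accuracy $\delta^2$ of the values, even for a nonsmooth regularizer?* We show that it can, in expectation and up to logarithms, because of the measurement noise.

### A. Related work

Linear error bounds under Lipschitz second derivatives appear in [1]–[3]. For smooth problems, a Newton-type correction can square the error [4]. For nonsmooth problems, the linear bounds of [5], [6] depend on identifying the active smooth piece or on the distance to the nearest kink.

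Khanduri et al. [7] add a random linear term to a linearly constrained lower level. They prove differentiability of the expected loss and convergence to Goldstein stationary points, assuming that each inexact solution has the exact active set. Ebner et al. [8] reach Goldstein stationarity for general Lipschitz reconstruction maps by zeroth-order variance reduction. Smoothing by noise is also used in perturbed optimizers [9] and in Stein-based parameter selection [10].

Several of our tools are borrowed.

- Expressing a hypergradient as a derivative in a penalty weight is the idea behind equilibrium propagation [11] and fully first-order bilevel methods [12].
- High-order formulas in that weight are used in [13] for holomorphic models and in [14] for highly smooth lower levels.
- The change of variables from the noise to the minimizer is familiar from objective perturbation in differential privacy [15].
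- The positivity of the coefficients of its Jacobian is the classical positivity of mixed discriminants. Related Steiner-type expansions are standard in convex geometry [16].
- Our random-coordinate correction has the form used in SEGA [17], and our variance reduction is a dyadic instance of the nested scheme of [18].

To our knowledge, neither the analyticity theorem below nor a quadratic hypergradient bound for nonsmooth lower levels has appeared before.

### B. Contributions

Theorem 1 shows that averaging over the noise makes any bounded function of the reconstruction entire in the weights of convex penalties. Its growth bound contains no smoothness constant. High-order difference formulas are therefore valid for nonsmooth problems.

Theorem 2 uses this to obtain hypergradient biases $\tilde{\mathcal O}(\delta)$ and $\tilde{\mathcal O}(\delta^2)$ under arbitrary certified solver errors. Proposition 1 shows that both exponents are sharp and that the noise is necessary. Corollary 1 recovers the fixed-horizon rate of [1], up to logarithms, with tolerance $K^{-1/8}$ in place of $K^{-1/4}$. Corollary 2 reduces the number of solves to $\tilde{\mathcal O}(\epsilon^{-3})$.

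## II. Proposed method

Let $D$ be the diameter of $X$. All constants below are uniform in $i$.

**Assumption 1.** Each $g_i$ is convex and $G$-Lipschitz on $X$. Each $h_i(\cdot,\theta)$ is continuous and $\mu$-strongly convex on $X$. The gradient $\nabla_\theta h_i$ exists, is $B_J$-Lipschitz in $x$, and is $L_\theta$-Lipschitz in $\theta$.

**Assumption 2.** For $j=1,\dots,d$ we have $\partial_{\theta_j}h_i=S_{ij}^+-S_{ij}^-$. The functions $S^\pm_{ij}(x,\theta)$ are convex and $B$-Lipschitz in $x$, with $B\ge B_J$, and $L_\theta$-Lipschitz in $\theta$.

Neither assumption requires differentiability in $x$. Section IV verifies both for common regularizers.

A **$\gamma$-solve** of a $\mu$-strongly convex objective $H$ on $X$ returns a point $\tilde x\in X$ and a number $\tilde v$ with

$$
H(\tilde x)\le\min H+\gamma,\qquad 0\le\tilde v-\min H\le\gamma .
$$

One may take $\tilde v=H(\tilde x)$. Throughout we write $\gamma=\mu\delta^2/2$, so $\tilde x$ is within $\delta$ of the minimizer. The stopping test of [1] certifies a $\gamma$-solve, and so does a duality gap of at most $\gamma$. The errors may depend arbitrarily on everything drawn so far. In particular, any warm start is allowed.

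Fix an order $p\ge1$. Define the nodes $u_a=\sin^2(a\pi/2p)$ for $a=0,\dots,p$ and the weights

$$
c_0=-\frac{2p^2+1}{3},\qquad c_a=\frac{2(-1)^{a+1}}{u_a}\quad(0<a<p),\qquad c_p=(-1)^{p+1}.
$$

These form the endpoint Chebyshev differentiation rule: $\sum_ac_aP(u_a)=P'(0)$ for every polynomial $P$ of degree at most $p$ [19, Ch. 6]. Set

$$
N=\frac{40p\sqrt{n+p}}{\sigma},\qquad \Lambda=\frac{2p^2}{GN},\qquad T=\frac{2p^2}{dBN}. \tag{2}
$$

**Algorithm 1 (hypergradient at $\theta$ from $\gamma$-solves).**

1. Draw $i$ and $\eta$, and put $H=h_i(\cdot,\theta)-\sigma\langle\eta,\cdot\rangle$.
2. For $a=0,\dots,p$, let $\tilde x_a$ be the point returned by a $\gamma$-solve of $H+\Lambda u_ag_i$. Set
$$z^{(1)}=\frac1\Lambda\sum_{a=0}^pc_a\nabla_\theta h_i(\tilde x_a,\theta).$$
3. Draw $j$ uniformly from $\{1,\dots,d\}$, independently of everything so far.
4. For $a=0,\dots,p$, $b=1,\dots,p$ and both signs, let $\tilde v^\pm_{ab}$ be the value returned by a $\gamma$-solve of $H+\Lambda u_ag_i+Tu_bS_{ij}^\pm(\cdot,\theta)$. Set
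$$w=\frac1{\Lambda T}\sum_{a=0}^p\sum_{b=1}^pc_ac_b\,(\tilde v^+_{ab}-\tilde v^-_{ab}).$$
5. Return $z^{(2)}=z^{(1)}+d\,(w-z^{(1)}_j)\,e_j$, where $e_j$ is the $j$th coordinate vector.

The algorithm makes $(p+1)(2p+1)$ solves. The vector $z^{(1)}$ uses the returned points, whose accuracy is $\delta$. The scalar $w$ estimates one coordinate from the returned values, whose accuracy is $\gamma$. Step 5 removes the contribution of the points from the mean and keeps them as a control variate.

## III. Convergence analysis

Proofs are in the appendices. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide logarithmic factors and problem constants, including $n$ and $d$.

### A. Analytic dependence on the weights

**Theorem 1.** Let $h$ be continuous and strongly convex on $X$. Let $S_1,\dots,S_r$ be convex on $X$, with Lipschitz constants $L_1,\dots,L_r$. For $t\in[0,\infty)^r$ put

$$
\hat x_t=\arg\min_{x\in X}\Big\{h(x)+\sum_jt_jS_j(x)-\sigma\langle\eta,x\rangle\Big\}.
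$$

For every bounded Borel function $\phi:X\to\mathbb R$, the function $\Phi(t)=\mathbb E\,\phi(\hat x_t)$ extends to an entire function on $\mathbb C^r$, and

$$
|\Phi(\zeta)|\le\|\phi\|_\infty\exp\!\Big(2\sqrt n\,s+\tfrac52s^2\Big),\qquad s=\frac1\sigma\sum_jL_j|\zeta_j|. \tag{3}
$$

For example, the mean squared error of box-constrained weighted total variation denoising is entire in all the weights. So is the probability of any given jump set. For a fixed noise realization, the squared error generally has kinks.

### B. From the optimality gap to the hypergradient bias

**Theorem 2.** Under Assumption 1, $f$ is continuously differentiable, and

$$
\|\mathbb Ez^{(1)}-\nabla f(\theta)\|\le\beta_1:=GB_JN\,(\delta+2^{-p}D),\qquad
\|z^{(1)}\|\le GB_J\Big(\frac{2p}\mu+N\delta\Big). \tag{4}
$$

If Assumption 2 also holds, then

$$
\|\mathbb Ez^{(2)}-\nabla f(\theta)\|\le\beta_2:=\sqrt d\,GBN\,\big(dN\gamma+5\cdot2^{-p}D\big). \tag{5}
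$$

If in addition $\mu dN\delta\le1$, then $\|z^{(2)}\|\le M:=6p^3GB/\mu$.

With $p=\lceil\log_2(1/\gamma)\rceil$, the bias of $z^{(2)}$ is $\mathcal O(\delta^2\log^3(1/\delta))$. Its size is within a polylogarithmic factor of $GB/\mu$, with no further dependence on $n$ or $d$.

*Proof strategy.* The $j$th coordinate of $\nabla f$ is a difference of two mixed derivatives of the expected optimal value, taken in the weights of $g_i$ and $S_{ij}^\pm$. A low-order difference formula needs polynomially short steps to control its truncation error, and short steps amplify the solver error. Theorem 1 makes the truncation error exponentially small in $p$ on intervals that do not shrink with $p$. The solver error is then amplified only by a power of $p$.

### C. Optimality of the exponents

Call a possibly randomized procedure *$\gamma$-black-box* if it has the following access to the problem. It may use $X$, $\sigma$, $g_i$, $\nabla_\theta h_i$ and $S_{ij}^\pm$ freely. Its only other access to $h_i$ is through $\gamma$-solves. It may request any number of these, at any $\theta$ and $\eta$, with any continuous convex function added to the objective.

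Algorithm 1 is of this kind. Methods that evaluate $\nabla^2_{xx}h_i$ are not.

**Proposition 1.** There are absolute constants $c,\gamma_0>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $B\ge1$. Consider problems with one training sample that satisfy Assumptions 1 and 2 with $d=1$, $n\le2$, $\mu=\frac12$, $B_J=1$ and $G,L_\theta,D\le2$. For every $\gamma$-black-box procedure, each of the following holds for some such problem and some valid solver.

1. With $\sigma=1$, its estimate of $f'(0)$ has bias at least $c\min\{\sqrt\gamma,B\gamma\}$.
2. With $\sigma=1$, its output parameter $\hat\theta$ satisfies $\mathbb E|f'(\hat\theta)|\ge c\gamma$.
3. With $\sigma=0$, the derivative $f'(0)$ exists and its estimate has bias at least $\frac12$.

Part 1 matches the smaller of (4) and (5) in both $\gamma$ and $B$, up to logarithms. Letting $B$ grow shows that the exponent of $\delta$ under Assumption 1 alone is exactly one.

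### D. Convergence rates and total complexity

Put $L_F=GN(L_\theta+B_J^2/\mu)$.

**Corollary 1 (ISGD).** Let Assumptions 1 and 2 hold, and let $\mu dN\delta\le1$. Iterate $\theta^{k+1}=\theta^k-\alpha z^{(2)}(\theta^k)$ with fresh samples. Then

$$
\frac1K\sum_{k<K}\mathbb E\|\nabla f(\theta^k)\|^2\le\frac{6GD}{\alpha K}+\alpha L_FM^2+6\beta_2^2 .
$$

For large $K$, the choices $\alpha=K^{-1/2}$, $p=\lceil\log_2K\rceil$ and $\delta=K^{-1/8}$ make the right side $\tilde{\mathcal O}(K^{-1/2})$.

By Proposition 1(2), no black-box method attains this rate with a tolerance exponent below $1/8$.

**Corollary 2 (total complexity).** Under Assumption 1, a point with $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$ can be computed from $\tilde{\mathcal O}(\epsilon^{-3})$ solves with $\delta=\tilde\Theta(\epsilon)$. If Assumption 2 also holds, then $\tilde{\mathcal O}(\epsilon^{-3})$ solves with $\delta=\tilde\Theta(\sqrt\epsilon)$ suffice.

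The exponent 3 is the optimal one for single-level stochastic problems with mean-square smooth gradients [20]. We do not prove a lower bound on the number of solves for (1).

**Table I.** Leading dependence on the target $\epsilon$ and the Goldstein radius $\rho$, up to logarithms. The rows concern different problem classes. In particular, [1] and [8] apply to fixed data, whereas we use fresh Gaussian noise.

| Method | Lower level | Stationarity | Solves | Tolerance $\delta$ |
|---|---|---|---|---|
| ISGD [1] | Lipschitz Hessian | gradient | $\epsilon^{-4}$ | $\epsilon$ |
| DS-BLO [7] | Lipschitz Hessian, linear constraints | Goldstein | $\rho^{-1}\epsilon^{-4}$ | needs exact active set |
| BiLZOSVRG [8] | nonsmooth | Goldstein | $\rho^{-1}\epsilon^{-10/3}$ | $\rho\epsilon$ |
| BiLZOSPIDER [8] | nonsmooth | Goldstein | $\rho^{-1}\epsilon^{-3}$ | $\rho\epsilon^2$ |
| Corollary 2 | nonsmooth | gradient | $\epsilon^{-3}$ | $\sqrt\epsilon$ |

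## IV. Application to learned regularizers

In this section, filters, biases and weights are bounded functions of $\theta$ with bounded first and second derivatives. They also satisfy the sign conditions that make $R_\theta$ convex.

### A. Weighted total variation

Let $R_\theta(x)=\sum_jW(\theta_j)\|(\nabla x)_j\|$, with $W\ge0$ increasing. Assumptions 1 and 2 hold with $S^+_{ij}=W'(\theta_j)\|(\nabla x)_j\|$ and $S_{ij}^-=0$.

For the squared loss and $X=[0,1]^n$, every problem in Algorithm 1 is again weighted total variation denoising. The excessive gap method for strongly convex objectives certifies a duality gap $\gamma$ in $\mathcal O(\gamma^{-1/2})$ iterations [21]. Corollary 2 thus needs $\tilde{\mathcal O}(\epsilon^{-1/2})$ iterations per solve and $\tilde{\mathcal O}(\epsilon^{-7/2})$ in total. A linear error bound would give $\epsilon^{-1}$ iterations per solve.

### B. Convex ridge regularizers and input-convex networks

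Call $u(x,\theta)$ *admissible* if $u=u^+-u^-$, where $u^\pm$ are bounded, jointly Lipschitz and convex in $x$. Admissible functions form a vector space that contains the filter responses and the weights.

Let $\varphi$ be convex and $L$-Lipschitz on an interval containing the range of $u$. Then $\varphi(u)+L(u^++u^-)$ is convex in $x$, because it is a supremum of functions

$$
(L+\tau)u^++(L-\tau)u^-+\text{const},\qquad|\tau|\le L.
$$

Hence $\varphi(u)$ is admissible, a closure property that goes back to Hartman [22]. Taking squares shows that products of admissible functions are admissible.

The Huber function, the smoothed ReLU and log-cosh are convex, and their derivatives are differences of convex Lipschitz functions on bounded intervals. By the chain rule, every $\partial_{\theta_j}R_\theta$ is admissible for both architectures used in [1]. This gives the conditions on $\nabla_\theta h_i$ in Assumptions 1 and 2.

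These problems have linearly convergent solvers, for which squaring the tolerance only doubles the work. The main gain for them is an error bound that needs no Lipschitz Hessian.

### C. Forward operators

A fidelity term $\frac12\|Ax-y\|^2$ with injective $A$ reduces to (1) in the variable $(A^\top A)^{1/2}x$. In inpainting, the missing pixels receive no noise, and the obstruction in Proposition 1(3) applies to them.

One can restore the form (1) by replacing the penalty $\frac\xi2\|x\|^2$ used in [1] with $\frac\xi2\|x-\eta\|^2$, and absorbing the measurement noise into the index $i$. This gives $\sigma=\xi$, but it changes the reconstruction method.

## V. Conclusion and Future Work

Gaussian noise makes convex variational reconstruction analytic in its weights, on average. Hypergradients can therefore be estimated to nearly the accuracy of the optimal values, which is the square of the certified accuracy of the reconstructions. For black-box solves, this determines the loosest usable tolerance up to logarithms.

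Our results concern exponents, and we report no experiments. The constant in (5) contains the factor $nd^{3/2}$, so on large problems it improves on (4) only at small tolerances. It remains open whether that factor can be reduced, and what holds for fixed noise realizations or for Poisson noise.

## Appendix A. Proof of Theorem 1

Assume $|\phi|\le1$. Let $\varrho(y)=(2\pi)^{-n/2}\exp(-\frac12\sum_ly_l^2)$, regarded as an entire function on $\mathbb C^n$.

**Step 1: smooth data.** Suppose first that the minimization is over $\mathbb R^n$ and that $h$ and the $S_j$ are $C^2$. For $\zeta\in\mathbb C^r$ define

$$
Y_\zeta(x)=\frac1\sigma\Big(\nabla h(x)+\sum_j\zeta_j\nabla S_j(x)\Big),\qquad
P_x(\zeta)=\sigma^{-n}\det\Big(\nabla^2h(x)+\sum_j\zeta_j\nabla^2S_j(x)\Big).
$$

For $t\in[0,\infty)^r$, strong convexity makes $Y_t$ a $C^1$ diffeomorphism of $\mathbb R^n$, with inverse $\eta\mapsto\hat x_t$. Hence

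$$
\Phi(t)=\int\phi(x)\,\varrho(Y_t(x))\,P_x(t)\,dx. \tag{6}
$$

The polynomial $P_x$ has nonnegative coefficients. To see this, write each Hessian as a sum of matrices $vv^\top$ and collect all the vectors $v$ as columns of a matrix $U$. The matrix in the determinant is then $U\operatorname{diag}(\omega)U^\top$, where each $\omega_l$ is $1$ or some $\zeta_j$. By Cauchy–Binet, its determinant is $\sum_{|I|=n}(\det U_I)^2\prod_{l\in I}\omega_l$.

Fix $t\in[0,\infty)^r$, put $s=\sum_jL_jt_j/\sigma$, and let $|\zeta_j|\le t_j$ for all $j$. Positivity of the coefficients gives

$$
|P_x(\zeta)|\le P_x(t).
$$

The vector $e=Y_\zeta(x)-Y_t(x)$ satisfies $\|\operatorname{Re}e\|\le2s$ and $\|\operatorname{Im}e\|\le s$. With $y=Y_t(x)$, it follows that

$$
|\varrho(y+e)|=\varrho(y)\exp\!\Big(-\langle y,\operatorname{Re}e\rangle-\tfrac12\|\operatorname{Re}e\|^2+\tfrac12\|\operatorname{Im}e\|^2\Big)\le\varrho(y)\,e^{2s\|y\|+s^2/2}.
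$$

On the whole polydisc, the integrand of (6) evaluated at $\zeta$ is therefore dominated by $\varrho(Y_t)\,e^{2s\|Y_t\|+s^2/2}P_x(t)$. Changing variables back, the integral of this majorant is

$$
\mathbb E\,e^{2s\|\eta\|+s^2/2}\le e^{2s\sqrt n+2s^2+s^2/2}.
$$

The inequality is Gaussian concentration for the 1-Lipschitz function $\|\eta\|$, together with $\mathbb E\|\eta\|\le\sqrt n$. The integrand is entire in $\zeta$, so (6) defines an entire function. Taking $t_j=|\zeta_j|$ gives (3).

**Step 2: general data and continuous $\phi$.** Extend $\phi$ to $\mathbb R^n$ by composing it with the projection onto $X$. Extend $S_j$ by $\min_{x'\in X}\{S_j(x')+L_j\|x-x'\|\}$, which is convex and $L_j$-Lipschitz. With $\mu$ the strong convexity modulus of $h$, put

$$
h_k(x)=\tfrac\mu2\|x\|^2+\min_{x'\in X}\big\{h(x')-\tfrac\mu2\|x'\|^2+k\|x-x'\|\big\}.
$$

These functions are $\mu$-strongly convex on $\mathbb R^n$. They increase to $h$ on $X$ and to $+\infty$ outside $X$.

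Fix $t$ and $\eta$. Let $H_k\uparrow H_\infty$ be the corresponding full objectives, and let $x_k$ minimize $H_k$. For $l\ge k$,

$$
\tfrac\mu2\|x_l-x_k\|^2\le H_k(x_l)-\min H_k\le\min H_l-\min H_k.
$$

The minima increase and are bounded by $\min H_\infty$, so $x_k$ converges to some $\bar x$. For each $k$ we have $H_k(\bar x)=\lim_lH_k(x_l)\le\min H_\infty$. Hence $\bar x=\hat x_t$.

Now mollify the $S_j$ and the $k$-Lipschitz second term of $h_k$ at radius $k^{-2}$. This preserves convexity and the Lipschitz constants. It changes $H_k$ uniformly by $o(1)$, and so moves its minimizer by $o(1)$.

Step 1 applies to the mollified data and gives entire functions $\Phi_k$ satisfying (3). By dominated convergence, $\Phi_k(t)\to\Phi(t)$ on $[0,\infty)^r$. By Montel's theorem, a subsequence converges locally uniformly on $\mathbb C^r$. Its limit is the required extension.

**Step 3: Borel $\phi$.** Consider the Borel functions $X\to[-1,1]$ for which an entire extension exists with the bound $\exp(2\sqrt n\,s+\frac52s^2)$. This class contains the continuous functions. By dominated convergence and Montel's theorem, it is closed under pointwise limits of sequences. It therefore contains every Borel function $X\to[-1,1]$. ∎

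## Appendix B. Auxiliary results and proof of Theorem 2

The weights satisfy

$$
\sum_ac_a=0,\quad\sum_ac_au_a=1,\quad\sum_a|c_a|=2p^2,\quad\sum_a|c_a|u_a\le2p,\quad\sum_a|c_a|u_a^2=p. \tag{7}
$$

The first two identities express exactness on $1$ and $u$. The third expresses exactness on the polynomial $\cos(p\arccos(1-2u))$, which equals $(-1)^a$ at $u_a$ and has derivative $-2p^2$ at $0$. The last two follow from the formula for $c_a$ and from $u_a+u_{p-a}=1$.

In particular, by (2),

$$
\frac1\Lambda\sum_a|c_a|=GN,\qquad\frac1T\sum_b|c_b|=dBN. \tag{8}
$$

For a function $\Phi$ on $[0,\tau]$, write $\mathsf D_\tau\Phi=\tau^{-1}\sum_ac_a\Phi(\tau u_a)$.

**Lemma 1.** Let $H$ and $H+U$ be continuous and $\mu$-strongly convex on $X$, with minimizers $\hat x$ and $\hat x'$. If $U$ is $L$-Lipschitz, then

$$
\|\hat x'-\hat x\|\le\frac L\mu,\qquad-\frac{L^2}{2\mu}\le\min(H+U)-\min H-U(\hat x)\le0.
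$$

*Proof.* Let $r=\|\hat x'-\hat x\|$. Adding the quadratic growth inequalities of the two objectives gives $\mu r^2\le U(\hat x)-U(\hat x')\le Lr$. Evaluating $H+U$ at $\hat x$ gives the upper bound on the minimum. The lower bound follows from $(H+U)(\hat x')\ge\min H+U(\hat x)+\frac\mu2r^2-Lr$. ∎

Lemma 1 has two standard consequences.

- For a convex Lipschitz $S$, the function $t\mapsto\min(H+tS)$ on $[0,\infty)$ has the continuous derivative $S(\hat x_t)$.
- The function $h_i(\cdot,\theta')-h_i(\cdot,\theta)$ is $B_J\|\theta'-\theta\|$-Lipschitz. Hence, for $H$ as in Algorithm 1, the value $\min(H+\lambda g_i)$ has $\theta$-gradient $\nabla_\theta h_i$ evaluated at the minimizer. This gradient is $(L_\theta+B_J^2/\mu)$-Lipschitz in $\theta$.

The remainders in these expansions are uniform in $i$ and $\eta$, so both derivatives commute with expectation. Fix $x_0\in X$. Subtracting $h_i(x_0,\theta)$ from $h_i$ and $g_i(x_0)$ from $g_i$ changes neither $\nabla f$ nor the estimators' output. We may therefore assume that both functions vanish at $x_0$, which gives $\|\nabla_\theta h_i\|\le B_JD$.

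**Lemma 2.** In Theorem 1, take a single $L_S$-Lipschitz function $S$, and let $v(t)$ be the optimal value. Let $0<\tau\le2p^2/(L_SN)$.

(a) If $\phi:X\to\mathbb R^d$ is $L$-Lipschitz and $\Phi(t)=\mathbb E\phi(\hat x_t)$, then $\|\mathsf D_\tau\Phi-\Phi'(0)\|\le p\,2^{-p}LD/\tau$.

(b) $|\mathsf D_\tau\mathbb Ev-\mathbb ES(\hat x_0)|\le2^{1-p}L_SD$.

*Proof.* (a) By testing against unit vectors, we may assume that $\phi$ is scalar. Expand

$$
\Phi(\tau u)-\phi(x_0)=\sum_{l\ge0}\psi_lu^l.
$$

For $|u|\le8$, the quantity $s$ in (3) is at most $2p/(5\sqrt{n+p})$. Thus $2\sqrt n\,s+\frac52s^2\le1.2p\le p\log4$. Theorem 1 and Cauchy's estimate give

$$
|\psi_l|\le LD\,4^p8^{-l}.
$$

The rule is exact for $l\le p$. For $l>p$, the true derivative of $u^l$ at $0$ vanishes, and $|\sum_ac_au_a^l|\le p$ by (7). The error is therefore at most $(p/\tau)\sum_{l>p}|\psi_l|\le p\,2^{-p}LD/\tau$.

(b) Take $\phi=S$ in the same expansion. Since $v'(t)=S(\hat x_t)$,

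$$
\mathbb Ev(\tau u)=\mathbb Ev(0)+\tau uS(x_0)+\tau\sum_{l\ge0}\frac{\psi_l\,u^{l+1}}{l+1}.
$$

Only the terms with $l\ge p$ contribute to the error. It is at most $\sum_{l\ge p}p|\psi_l|/(l+1)\le\frac87\,2^{-p}L_SD$. ∎

Let $\hat x_\lambda$ minimize $H+\lambda g_i$. Define

$$
Q_\theta(\lambda)=\mathbb E\,\nabla_\theta h_i(\hat x_\lambda,\theta),\qquad
F(\theta)=\mathbb E\Big[\frac1\Lambda\sum_ac_a\min(H+\Lambda u_ag_i)\Big].
$$

**Lemma 3.** Under Assumption 1, $f$ is continuously differentiable. The gradient $\nabla F=\mathsf D_\Lambda Q_\theta$ is $L_F$-Lipschitz, and for every $\theta$,

$$
|F-f|\le2^{1-p}GD,\qquad\|\nabla F-\nabla f\|\le2^{-p}GB_JND. \tag{9}
$$

*Proof.* The formula for $\nabla F$ and its Lipschitz constant follow from the consequences of Lemma 1 and from (8).

Apply Lemma 2 for each $i$, with $S=g_i$ and $\tau=\Lambda$, and then average over $i$. Part (b) gives the first inequality in (9). Part (a), with $\phi=\nabla_\theta h_i(\cdot,\theta)$ and $p/\Lambda\le GN$, gives

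$$
\|\nabla F(\theta)-Q_\theta'(0)\|\le2^{-p}GB_JND .
$$

Now let $p\to\infty$. Uniformly in $\theta$, the functions $F$ converge to $f$, and their continuous gradients converge to $Q'_\theta(0)$. Hence $f$ is $C^1$ with $\nabla f(\theta)=Q_\theta'(0)$. ∎

### Proof of Theorem 2

Write $\bar x_a=\hat x_{\Lambda u_a}$, so that $\|\tilde x_a-\bar x_a\|\le\delta$. A superscript $\circ$ denotes a quantity computed from exact solves.

*The first estimator.* By (8),

$$
\|z^{(1)}-z^{(1)\circ}\|\le GB_JN\delta. \tag{10}
$$

Since $\mathbb Ez^{(1)\circ}=\nabla F$, inequality (9) gives the bias bound in (4).

By Lemma 1, $\|\bar x_a-\bar x_0\|\le\Lambda u_aG/\mu$. Using $\sum_ac_a=0$ and $\sum_a|c_a|u_a\le2p$, we get $\|z^{(1)\circ}\|\le2pGB_J/\mu$. Together with (10), this proves the size bound in (4).

*Bias of the second estimator.* The index $j$ is independent of $z^{(1)}$, so $\mathbb E[d\,z^{(1)}_je_j]=\mathbb Ez^{(1)}$. The $j$th coordinate of $\mathbb Ez^{(2)}$ is therefore $\mathbb E[w\mid j]$.

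Write $w=\Lambda^{-1}\sum_ac_aw_a$, where $w_a=T^{-1}\sum_{b\ge1}c_b(\tilde v^+_{ab}-\tilde v^-_{ab})$. The errors of the two values in each difference lie in $[0,\gamma]$. Hence (8) gives

$$
|w_a-w_a^\circ|\le dBN\gamma. \tag{11}
$$

The exact values for the two signs coincide at $b=0$, so that term can be added to $w_a^\circ$ without changing it. Apply Lemma 2(b) with base function $h_i(\cdot,\theta)+\Lambda u_ag_i$, with $S=S_{ij}^\pm(\cdot,\theta)$ and with $\tau=T$. Subtracting the results for the two signs gives

$$
\big|\mathbb E[w_a^\circ\mid j]-[Q_\theta(\Lambda u_a)]_j\big|\le4\cdot2^{-p}BD .
$$

Summing over $a$ and using (8),

$$
\big|\mathbb E[w\mid j]-\partial_jF(\theta)\big|\le GBN\,(dN\gamma+4\cdot2^{-p}D).
$$

Take the Euclidean norm over the $d$ coordinates and add (9). Since $B_J\le B$, this proves (5).

*Size of the second estimator.* By Lemma 1, the exact values satisfy

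$$
v^\pm_{ab}-\min(H+\Lambda u_ag_i)-Tu_bS^\pm_{ij}(\bar x_a,\theta)\in\Big[-\frac{T^2u_b^2B^2}{2\mu},\,0\Big].
$$

Using $\sum_bc_bu_b=1$ and $\sum_b|c_b|u_b^2=p$, we obtain

$$
|w_a^\circ-\partial_{\theta_j}h_i(\bar x_a,\theta)|\le\frac{pTB^2}{2\mu}=\frac{p^3B}{\mu dN}.
$$

Combine this with (11), (8) and $\|\tilde x_a-\bar x_a\|\le\delta$. If $\mu dN\delta\le1$, then

$$
d\,|w-z^{(1)}_j|\le dGN\Big(\frac{p^3B}{\mu dN}+dBN\gamma+B\delta\Big)\le\frac{GB}\mu\Big(p^3+\frac32\Big).
$$

By (4), $\|z^{(1)}\|\le(2p+1)GB/\mu$. The sum of these two bounds is at most $6p^3GB/\mu$. ∎

## Appendix C. Proof of Proposition 1

Suppose that $\bar h-h$ is independent of $\theta$ and takes values in $[0,\gamma]$. Then the two problems have the same $\nabla_\theta h$. Moreover, for every request, the exact minimizer and minimum for $\bar h$ form a valid $\gamma$-solve for both problems.

With this solver, a black-box procedure has the same output law on both problems. Its bias on at least one of them is therefore at least $\frac12|\bar f'(0)-f'(0)|$. Below, $\varrho$ is the one-dimensional Gaussian density.

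**Part 1.** Let $X=[0,1]$ and $g(x)=x$. For differentiable $h$ and $x\in[0,1)$, we have $\hat x>x$ exactly when $\eta>\partial_xh(x,\theta)$. For smooth $h$, this gives

$$
f(\theta)=\int_0^1\mathbb P\big(\eta>\partial_xh(x,\theta)\big)\,dx,\qquad
f'(\theta)=-\int_0^1\varrho(\partial_xh)\,\partial^2_{x\theta}h\,dx. \tag{12}
$$

Put $\nu=(2\gamma)^{-1/2}$ and $\kappa=\min\{1,B/\nu\}$, and define

$$
h=\frac{x^2}2+\frac{\kappa\sin(\nu\theta)\cos(\nu x)}{4\nu^2},\qquad
\bar h=h+\frac{1+\cos(\nu x)}{4\nu^2}.
$$

Both functions are $\frac12$-strongly convex in $x$, and $0\le\bar h-h\le\gamma$. Their $x\theta$ and $\theta\theta$ derivatives are at most $\frac14$ in absolute value. Since $|\partial_x^2\partial_\theta h|\le B/4$, Assumption 2 holds with $S^-=Bx^2/8$ and $S^+=\partial_\theta h+S^-$.

By (12), Taylor's formula and the Riemann–Lebesgue lemma,

$$
\begin{aligned}
\bar f'(0)-f'(0)&=\frac\kappa4\int_0^1\sin(\nu x)\Big[\varrho\Big(x-\frac{\sin\nu x}{4\nu}\Big)-\varrho(x)\Big]dx\\
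&=\frac{\kappa}{32\nu}\big(\varrho(0)-\varrho(1)+o(1)\big)
\end{aligned}
$$

as $\gamma\to0$, where the $o(1)$ term does not depend on $B$. Finally, $\kappa/\nu=\min\{\sqrt{2\gamma},2B\gamma\}$.

**Part 2.** Let $X=[0,1]^2$ and $g=x_1+x_2$, and define

$$
h=\tfrac12\|x\|^2+(2+\cos\theta)x_1+(2+\sin\theta)x_2,\qquad\bar h=h+\gamma x_2 .
$$

Here $\partial_\theta h$ is linear in $x$, so Assumption 2 holds. Put $\chi(t)=\int_0^1\mathbb P(\eta>x+t)\,dx$. On $[1,4]$, both $-\chi'$ and $\chi''(t)=\varrho(t)-\varrho(t+1)$ lie between positive constants. Applying (12) to each coordinate gives

$$
f'(\theta)=-\chi'(2+\cos\theta)\sin\theta+\chi'(2+\sin\theta)\cos\theta,
$$

$$
\bar f'(\theta)-f'(\theta)=\big[\chi'(2+\sin\theta+\gamma)-\chi'(2+\sin\theta)\big]\cos\theta .
$$

When $|\cos\theta|$ is below a small absolute constant, the first expression is bounded away from zero. Otherwise, the second is at least a constant times $\gamma$ in absolute value. Thus $|f'(\theta)|+|\bar f'(\theta)|\ge2c\gamma$ for all $\theta$ and all $\gamma\le1$. Taking expectations under the common law of $\hat\theta$ proves the claim.

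**Part 3.** Let $X=[0,1]$, $g=x$, $h=\frac12x^2+(\theta-\gamma/2)x$ and $\bar h=h+\gamma x$. Near $\theta=0$ we have $f(\theta)=\gamma/2-\theta$ and $\bar f(\theta)=0$. The two derivatives differ by $1$. ∎

## Appendix D. Proofs of Corollaries 1 and 2

The function $f$ varies by at most $GD$ over $\mathbb R^d$. By (9), $F$ varies by at most $3GD$.

### Proof of Corollary 1

Let $\mathbb E_k$ denote expectation given the history up to $\theta^k$. Both $\nabla F(\theta^k)$ and $\mathbb E_kz^{(2)}$ lie within $\beta_2$ of $\nabla f(\theta^k)$. Their inner product is therefore at least

$$
\|\nabla f(\theta^k)\|^2-2\beta_2\|\nabla f(\theta^k)\|-\beta_2^2\ge\tfrac12\|\nabla f(\theta^k)\|^2-3\beta_2^2 .
$$

Since $\nabla F$ is $L_F$-Lipschitz,

$$
\mathbb E_kF(\theta^{k+1})\le F(\theta^k)-\tfrac\alpha2\|\nabla f(\theta^k)\|^2+3\alpha\beta_2^2+\tfrac12\alpha^2L_FM^2 .
$$

Summing over $k<K$ gives the stated inequality. For the stated parameters, $L_F$ and $M$ are polylogarithmic in $K$, $\beta_2=\tilde{\mathcal O}(K^{-1/4})$, and $\mu dN\delta\to0$. ∎

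### Proof of Corollary 2

*The estimator.* Write $\omega=(i,\eta)$. For the first claim, let $Z(\theta,\omega)=z^{(1)}$, with $\delta=2^{-p}$ and $\beta=\beta_1$. For the second, let $Z(\theta,\omega)$ be the vector obtained by computing $w$ for every $j=1,\dots,d$, with $\gamma=2^{-p}$ and $\beta=\beta_2$.

In both cases $\beta\le\operatorname{poly}(p)\,2^{-p}$, and one evaluation of $Z$ takes $\mathcal O(dp^2)$ solves. Put $\bar Z(\theta)=\mathbb E_\omega Z^\circ(\theta,\omega)$. Appendix B shows that

$$
\|Z-Z^\circ\|\le\beta,\qquad\|\bar Z-\nabla F\|\le\beta,\qquad\|\nabla F-\nabla f\|\le\beta .
$$

There is $C\le\operatorname{poly}(p)$ such that $Z^\circ(\cdot,\omega)$ is bounded by $C$ and $C$-Lipschitz. Boundedness follows from the size estimates of Appendix B with exact solves. In the first case the Lipschitz constant is $L_F$. In the second, every optimal value $v^\pm_{ab}$ is $(B_JD+TL_\theta)$-Lipschitz in $\theta$, and (8) bounds the sum of the weights.

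*The iteration.* Take $K=4^p$ steps

$$
\theta^{k+1}=\theta^k-2^{-p}\,\frac{y_k}{\|y_k\|},
$$

staying in place if $y_k=0$. Let $l=l(k)$ be the largest integer in $\{0,\dots,p\}$ such that $2^l$ divides $k$. At step $k$, draw $4^l$ fresh samples $\omega$.

- If $l=p$, let $y_k$ be the sample mean of $Z(\theta^k,\omega)$.
- If $l<p$, let $y_k$ be $y_{k-2^l}$ plus the sample mean of $Z(\theta^k,\omega)-Z(\theta^{k-2^l},\omega)$.

*Estimation error.* Since $l(k-2^l)>l$, each $y_k$ is a sum of at most $p+1$ sample means. Replacing $Z$ by $Z^\circ$ changes each of them by at most $2\beta$.

After this replacement, the conditional expectations of the sample means, each taken just before its samples are drawn, telescope to $\bar Z(\theta^k)$. Each sample mean has conditional root-mean-square deviation at most $C2^{-p}$. For $l=p$ this follows from $\|Z^\circ\|\le C$. For $l<p$ it follows from $\|\theta^k-\theta^{k-2^l}\|\le2^{l-p}$ and the batch size $4^l$. The triangle inequality now gives

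$$
\mathbb E\|y_k-\nabla F(\theta^k)\|\le(p+1)(C2^{-p}+2\beta)+\beta=:E .
$$

*Descent.* Smoothness of $F$ yields

$$
F(\theta^{k+1})\le F(\theta^k)-2^{-p}\big(\|\nabla F(\theta^k)\|-2\|y_k-\nabla F(\theta^k)\|\big)+\tfrac12L_F4^{-p}.
$$

Let $\hat\theta$ be uniform on $\theta^0,\dots,\theta^{K-1}$. Summing over $k$ gives

$$
\mathbb E\|\nabla f(\hat\theta)\|\le\big(3GD+\tfrac12L_F\big)2^{-p}+2E+\beta\le\operatorname{poly}(p)\,2^{-p}.
$$

*Cost.* At most $K/2^l$ steps have level $l$, so the number of samples is at most $\sum_{l\le p}2^lK\le2\cdot8^p$. Choose the least $p$ for which the last bound is at most $\epsilon$. Then $2^{-p}=\tilde\Theta(\epsilon)$, and the method makes $\tilde{\mathcal O}(\epsilon^{-3})$ solves. The tolerance is $\delta=\tilde\Theta(\epsilon)$ in the first case and $\delta=\sqrt{2\gamma/\mu}=\tilde\Theta(\sqrt\epsilon)$ in the second. ∎
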